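# Exact Fair Allocation from Few Utility Values, in Almost-Linear Time on Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fair allocations are commonly generated by maximizing a sum of concave utilities or by the lexicographic max-min rule. We consider $m$ integer variables of range at most $U$, each with an arbitrary concave utility that can only be evaluated. Over any box-integer polytope, $O(m\log(mU))$ evaluations suffice to find an exact optimum with probability $2/3$. For single-commodity network flows with $U\le 2^m$, the entire computation takes $m^{1+o(1)}\log U$ evaluations and arithmetic operations and succeeds with high probability. This bound does not depend on the magnitude or curvature of the utilities, and it is optimal up to the factor $m^{o(1)}$. The same time suffices for Max-Min Fair integer flows with strictly monotone outcome functions, using only comparisons of outcomes and word-size arithmetic.

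**Key Words.** Resource Allocation, Fairness, Convex Cost Flows, Lexicographic Max-Min, Oracle Complexity.

## 1 Introduction

A fair allocation rule must give more weight to a poorly served user than to a well served one, so it cannot be linear in the outcomes. Ogryczak (2005) identifies this as the computational obstacle to fair allocation and replaces concave utilities by linear criteria measuring shortfalls below targets. His target model is exact when every attainable outcome is a target, while a coarser grid guarantees only rough fairness. He also observes that no small grid serves all outcome vectors. We ask how many targets must really be examined, and whether a fair allocation is really harder to compute than an efficient one.

We show that, for separable utilities over a box-integer polytope, a logarithmic number of adaptively chosen targets per variable suffices on average. On a single-commodity network they can be chosen, and the optimum found, in almost-linear time.

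Separable concave maximization is the central problem of resource allocation (Ibaraki and Katoh, 1988). For arbitrary utilities on a network with $m$ arcs, the best bounds known to us are of order $m^2\log U$, up to logarithmic factors (Minoux, 1986; Ahuja, Magnanti and Orlin, 1993). The linearization of Hochbaum and Shanthikumar (1990) uses of order $m$ pieces per variable at each scale, so it remains quadratic even with an ideal solver for linear costs. Cost scaling (Karzanov and McCormick, 1997) depends on the magnitude of the utilities. Frank and Murota (2020) compute lexicographically fair integer flows in strongly polynomial time, with separate flow computations for successive levels.

Chen et al. (2022) obtain almost-linear time for linear integer costs. They also approximate convex costs to high accuracy, given suitable barrier functions and quasi-polynomially bounded values. Strong inequality aversion violates the last condition, since the utilities then span arbitrarily many orders of magnitude. Almost-linear time independent of magnitudes has recently been reached for shortest paths (Hair et al., 2026).

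Our method keeps a probability density for each variable, as in probabilistic bisection (Horstein, 1963), and updates it by random multiplicative steps in the manner of Grigoriadis and Khachiyan (1995). Dong et al. (2022) localize each term of a sum separately, obtaining a nearly linear number of oracle calls for approximate minimization. Our cut steps follow the dual flow algorithm of van den Brand et al. (2024), whose data structure we use.

The results are stated in Section 2. Section 3 introduces the method and bounds the number of evaluations. Section 4 shows how to maintain reduced slopes of arbitrary magnitude. Sections 5 and 6 treat concave utilities and Max-Min Fairness on networks.

## 2 Fair aggregations and their complexity

Let $E$ index $m$ variables with integer bounds $l_e\le z_e\le u_e$, where $u_e-l_e\le U$ and $U\ge2$. Let $P$ be a known nonempty polytope within these bounds. We assume that $P$ is *box-integer*: its intersection with any box with integer bounds has integer vertices. Totally unimodular systems, integer polymatroids and intersections of two such polymatroids have this property. We study the problem

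$$\min\Big\{F(z)=\sum_{e\in E}F_e(z_e)\ :\ z\in P\cap\mathbb Z^E\Big\},\tag{1}$$

where each $F_e$ is a real convex function on the integers of $[l_e,u_e]$, given by an evaluation oracle. If service $e$ has a concave outcome function $f_e$, the choice $F_e=-u\circ f_e$ gives the fair aggregation (15) of Ogryczak (2005). For strictly increasing and strictly concave $u$, every optimum is then fairly efficient.

**Theorem 1** *A randomized algorithm solves (1) exactly, with probability at least $2/3$, from $O(m\log(mU))$ evaluations.*

In the *network case*, $P=\{z: Az=b,\ l\le z\le u\}$, where $A$ is the node–arc incidence matrix of a digraph and $b$ is integer. We then assume $U\le2^m$. High probability means $1-m^{-c}$ for any fixed $c$.

**Theorem 2** *In the network case, (1) can be solved exactly, with high probability, by $m^{1+o(1)}\log U$ evaluations, comparisons and arithmetic operations.*

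Let some arcs be *services*, with outcomes $f_e(z_e)$ in a totally ordered set. An integer flow is *Max-Min Fair* (MMF) if its nondecreasingly sorted outcome vector is lexicographically largest among integer flows.

**Theorem 3** *In the network case, let every $f_e$ be strictly increasing or strictly decreasing. Suppose that two outcomes can be compared in constant time and that the network data fit in machine words. Then an MMF flow can be found, with high probability, in time $m^{1+o(1)}\log U$ on a word RAM.*

The next statement, in the spirit of Hochbaum (1994), shows that Theorem 1 is optimal for $U\ge m$ and that Theorem 2 is optimal up to $m^{o(1)}$.

**Theorem 4** *Solving (1) with probability $2/3$ requires $\Omega(m\log U)$ evaluations, even in the network case.*

**Proof.** Take $m$ loops with bounds $[0,U]$, where we may assume that $U+1$ is a power of two. For each loop hide a uniformly random integer of this range. Let $I_k$ be the interval of integers sharing its first $k$ bits, and put $F_e(t)=\max_k (U+1)^{-k}\operatorname{dist}(t,I_k)$. This convex function is minimized only at the hidden integer. At any other integer $t$, the maximum is attained at the first $k$ with $t\notin I_k$. Hence an evaluation reveals at most two new bits in expectation. Success with probability $2/3$ requires all $m\log_2(U+1)$ bits to be revealed with probability at least $1/3$. □

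## 3 Means, deviations and moving targets

Extend each $F_e$ by linear interpolation, and fix an optimal solution $z^*$ of (1). Since $F$ is affine on unit cells and $P$ is box-integer, $z^*$ minimizes $F$ over all of $P$. Let $W\ge\max\{m,U\}$ be larger than a suitable absolute constant, and let $\eta>0$ be smaller than one such constant. The letter $C$ denotes absolute constants.

Each variable is *free* or *fixed*. A free variable has a log-concave density $p_e$ on a nondegenerate interval $J_e$ with integer ends. Initially $p_e$ is uniform on $[l_e,u_e]$; variables with $l_e=u_e$ are eliminated. Let $\mu_e$ and $\delta_e$ be the mean and the mean absolute deviation of $p_e$. We store a *centre* $x_e$ and a *radius* $w_e$ satisfying

$$\delta_e/24\le w_e\le\delta_e/8,\qquad |x_e-\mu_e|\le\eta w_e.\tag{2}$$

The mean semideviation $\delta_e/2$ is at most the distance from $\mu_e$ to either end of $J_e$. Hence $B_e=[x_e-w_e,x_e+w_e]$ lies in the interior of $J_e$.

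When $w_e$ falls below $W^{-3}$, we round $x_e$ to a nearest integer, fix the variable there, and set $B_e=\{x_e\}$. This is an *error* if $x_e\ne z_e^*$. The analysis concerns the time before the first error. Put $B=\prod_e B_e$. Inner products and the norm $\|d\|=\sum_e w_e|d_e|$ range over the free variables.

The ends of $B_e$ are the current targets. Let $c_e^-$ be the right derivative of $F_e$ at the lower one, and $c_e^+$ the left derivative at the upper one. Four evaluations give

$$c_e=(c_e^++c_e^-)/2,\qquad \omega_e=(c_e^+-c_e^-)/2\ge0 .$$

An *update* multiplies $p_e(t)$ by $\exp(-\eta g(t))$, normalizes it, and recomputes the stored quantities. It is a *tilt* if $g(t)=\pm(t-x_e)/w_e$, and a *squeeze* if $g(t)=|t-x_e|/w_e$.

No variable will be updated more than $W^2$ times. Thus $\ln p_e$ has slopes at most $W^5$ in absolute value, and $p_e\le W^6$. Keeping the last density of each fixed variable, define

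$$\Psi=\sum_e\ln\big(W^6/p_e(z_e^*)\big)\ge0 .$$

Initially $\Psi\le\Psi_0:=7m\ln W$. Log-concave densities satisfy the standard bound (see Lovász and Vempala, 2007)

$$p_e(t)\le (C/\delta_e)\exp\big(-|t-\mu_e|/(C\delta_e)\big).\tag{3}$$

At an error we have $\delta_e<24W^{-3}$ and $|z_e^*-\mu_e|\ge1/3$. Therefore

$$\text{an error implies }\ \Psi\ge W^3/C.\tag{4}$$

An update takes time polynomial in $1/\eta$ and $\log W$. Indeed, keep the breakpoints of $\ln p_e$ in a search tree. Bisection locates the interval on which $\ln p_e$ is within $C\ln(1/\eta)$ of its maximum. Riemann sums on $\eta^{-O(1)}$ points of this interval give $O(\log (W/\eta))$-bit numbers satisfying (2).

Let $d=\sum_i d^i$, let $\nu\ge0$, and let $N>0$ satisfy $N\ge\sum_i\|d^i\|+\|\nu\|$. A *step with data $(d,\nu,N)$* makes a random set of updates, at most one per variable. Each $d^i$ contributes probability $w_e|d^i_e|/N$ to the tilt of $e$ with the sign of $d_e^i$. Variable $e$ is squeezed with probability $w_e\nu_e/N$. The expected number of updates is at most one. Write

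$$\Phi(\nu)=\sum_e\nu_e\big(|z_e^*-x_e|-7w_e\big).$$

**Lemma 1** *A step with data $(d,\nu,N)$ changes $\Psi$ in expectation by at most*

$$\frac{\eta}{N}\big(\langle d,z^*-x\rangle+\Phi(\nu)\big)+C\eta^2 .$$

**Proof.** An update changes $\Psi$ by $\eta g(z_e^*)+\ln \mathrm E\,e^{-\eta g}$, the expectation being under $p_e$. By (2) and (3), this is at most $\eta(g(z_e^*)-\mathrm Eg)+C\eta^2$. For a tilt, $|\mathrm Eg|\le\eta$. For a squeeze, $\mathrm Eg\ge8-\eta\ge7$. Multiply by the probabilities and add. □

**Lemma 2** *If $y\in B$ and $F(z^*)\le F(y)$, then $\langle c,z^*-y\rangle+\Phi(\omega)\le-4\|\omega\|$.*

**Proof.** The function $G_e(t)=F_e(t)-c_et$ has slopes in $[-\omega_e,\omega_e]$ on $B_e$, and it grows at rate at least $\omega_e$ away from $B_e$. Hence

$$G_e(z_e^*)-G_e(y_e)\ge\omega_e(|z_e^*-x_e|-3w_e).$$

Summing gives $0\ge F(z^*)-F(y)\ge\langle c,z^*-y\rangle+\Phi(\omega)+4\|\omega\|$. □

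**Proof of Theorem 1.** Take $W=O(m+U)$ and a small constant $\eta$. Let $P'$ be the part of $P$ that agrees with the fixed variables. Repeat the following.

If $P'\cap B=\emptyset$, separation gives $d\neq0$ with $\langle d,z-x\rangle\le-\|d\|$ on $P'$. Make a step with data $(d,0,\|d\|)$.

Otherwise let $y$ minimize $\langle c,\cdot\rangle$ over $P'\cap B$. By linear programming duality, $c=d+h$, where $y$ minimizes $\langle d,\cdot\rangle$ over $B$ and $\langle h,\cdot\rangle$ over $P'$. Thus $\langle d,y-x\rangle=-\|d\|$ and $\langle d,z^*-y\rangle\le\langle c,z^*-y\rangle$. Put $N=\|d\|+\|\omega\|$. Lemma 2 gives $\langle d,z^*-x\rangle+\Phi(\omega)\le-N$. If $N>0$, make a step with data $(d,\omega,N)$.

If $N=0$, then $F$ is affine with gradient $c$ on the smallest integer box $\hat B\supseteq B$, and $y$ minimizes $\langle c,\cdot\rangle$ over $P'$. By convexity $y$ is optimal. Return a vertex of $P'\cap\hat B$ minimizing $\langle c,\cdot\rangle$.

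Each step can be drawn as a single update, so it costs four evaluations. By Lemma 1 it lowers $\Psi$ by at least $\eta/2$ in expectation. Hence the expected number of steps before termination or an error is at most $2\Psi_0/\eta$. Abort after ten times this number, which happens before termination or an error with probability at most $1/10$. By (4), an error has probability $O(\Psi_0/W^3)$. □

## 4 Reduced slopes

We now prepare a fast version of the steps. In this section $W=2m$ and $U\le W$. The network may be assumed simple, by subdivision, and without isolated nodes. Let $G$ be the graph of free arcs, with weights $w_e\in[W^{-3},W]$. For a node potential $\sigma$, we call $c-A^T\sigma$ a *residual* of $c$. We need to sample from a residual whose norm is close to

$$R=\min_\sigma\|c-A^T\sigma\|=\max\{\langle c,f\rangle: Af=0,\ |f|\le w\},\tag{5}$$

while $c$ and $w$ keep changing. The difficulty is that one change can alter $R$ by an arbitrarily large factor.

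We use three known tools. Here $\alpha=m^{o(1)}$, $\alpha\ge\log m$, and $\partial S$ is the set of edges with exactly one end in $S$. Initialization takes time $\alpha m$, and long update sequences are handled by periodic rebuilding.

**(A)** (van den Brand et al., 2024, Theorem 1.10 and Section 5.) Consider a connected undirected graph with polynomially bounded weight ratio and a node vector $r$ of sum zero. Updates insert or delete an edge, or change two entries of $r$. A deterministic structure does the following in amortized time $\alpha$ per operation.

* It implicitly proposes a node set $S$ and returns $r(S)$ and a number $N\ge w(\partial S)$, with $r(S)/N\ge\alpha^{-1}\max_{S'}r(S')/w(\partial S')$. The proposal depends only on the updates.
* It keeps a node vector $\phi$, readable at any node, to which we may add $\lambda\mathbf 1_S$ for $0\le\lambda\le1/N$. It reports every edge $uv$ for which $w_{uv}(\phi_u-\phi_v)$ has moved by at least one since its insertion or last report.
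* Given $k$ terminals, it returns in time $\alpha k$ a graph containing them, in which each minimum cut between complementary terminal sets has between $1$ and $\alpha$ times its true value.

To keep this graph connected, we join all nodes to an extra node by edges of weight $W^{-6}$.

**(B)** (Goranci et al., 2021, Theorem 1.1 and Corollary 1.2.) For an unweighted graph under edge updates, an expander hierarchy can be maintained explicitly and deterministically in amortized time $\alpha$. It is a forest of nested node sets, called clusters, of depth $O(\log m)$. Its leaves are the nodes, its roots are the components, and the boundary of each cluster is stored. If the link from each cluster $S$ to its parent has capacity $|\partial S|$, minimum cuts between node sets are at most $\alpha$ times those of the graph. We keep the history of parent pointers, so past clusters of a node can be retrieved.

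**(C)** Minimum-cost flows and optimal potentials for polynomially bounded integer data can be computed in time $\alpha$ per arc (Chen et al., 2022; van den Brand et al., 2023). In the same time one can delete at most a prescribed $1/\mathrm{polylog}\,m$ fraction of the edges of a multigraph so that all components have conductance at least $1/\alpha$ (Chuzhoy et al., 2020).

A *sample* of a vector $d$ with bound $N\ge\|d\|$ is the set of arcs with $w_e|d_e|\ge\xi N$, together with their signs, where $\xi$ is uniform on $(0,1]$. It contains $e$ with probability $w_e|d_e|/N$.

Suppose $\sigma=\sum_i\lambda_i\mathbf 1_{S_i}$ is built from $k$ proposals $(S_i,N_i)$, with $\lambda_i\ge0$, and a bound $N\ge\sum_i\lambda_iN_i$ is known in advance. We prepare $L$ samples of $A^T\sigma$ as follows. Draw $\xi_1,\dots,\xi_L$, put $M=\min\{m,\max_j1/\xi_j\}$, and add $(2M/N)\sigma$ to $\phi$ in at most $k+2M$ additions. Every arc with $w_e|(A^T\sigma)_e|\ge N/M$ is reported. If $M=m$, inspect all arcs instead. Since $\mathrm EM=O(L\log m)$, the expected time is $(k+L)m^{o(1)}$.

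Values of $\sigma$ remain readable from two copies of the structure, halted before and after these additions. A copy that is no longer needed is reused by replaying the operations it missed. Only polylogarithmically many copies will be needed at once. Neither $\sigma$ nor later proposals depend on the $\xi_j$, so an unused sample is independent of all decisions made so far.

**Lemma 3** *Let $a$ be a real vector supported on a given arc set $X$, and let $\rho=\min_\sigma\|a-A^T\sigma\|$. In expected time $(|X|+L)m^{o(1)}$ we can find a readable $\sigma$, a number $N$ with $\|a-A^T\sigma\|\le N\le\alpha^3\rho$, and, if $N>0$, $L$ samples of this residual.*

**Proof.** Delete $X$ temporarily from the structures. Contract the components of $G-X$ and choose a spanning forest of $X$ in the resulting graph. A potential constant on components makes $a$ vanish on this forest. If now $a=0$, we are done.

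Otherwise scale so that $\max|a_e|=1$. An arc attaining this maximum lies on a cycle whose other arcs have value zero, so $\rho\ge W^{-3}$. Rounding $a$ to precision $W^{-5}$ changes the objective by at most $W^{-3}$. Some optimal potential has zero residual on a spanning forest, and so can be taken with range $O(m)$. Hence the extra edges of (A) also add at most $W^{-3}$.

Take the graph $H$ supplied by (A) for the ends of $X$. In any graph, the least weighted variation of an extension of given terminal values is the integral, over thresholds, of the minimum cut separating terminals above and below the threshold. This holds because these cuts can be chosen nested. So the rounded problem on $H+X$ has optimum $V\le3\alpha\rho$. It is dual to a minimum-cost circulation, and (C) gives an optimal potential $\pi$.

Sweep a threshold through the terminal values of $\pi$. Join the terminals above it to a node $s$, and the others to a node $t$, by edges of weight $W^4$. Set $r=\mathbf 1_s-\mathbf 1_t$. The proposed set separates the two groups, and its bound is at most $\alpha$ times the minimum cut. Adding these sets, with the gaps between consecutive terminal values as coefficients, extends $\pi$ to $G$ up to a constant. The sweep takes $O(|X|)$ updates. The residual has norm at most $N=\alpha(V+W^{-3})\le\alpha^3\rho$. Prepare the samples as above, inspecting $X$ directly, and undo the scaling. □

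The next lemma isolates the few arcs that may carry very large slopes. Let $\gamma_k(a)$ be the least $\gamma$ such that some residual of $a$ exceeds $\gamma$ in absolute value on at most $k$ arcs. Put $\Gamma=\alpha^7$. The idea of decomposing nearly consistent difference constraints into expanders goes back to Trevisan (2005).

**Lemma 4** *Let $a$ be supported on $X$, where $|X|\ge\Gamma k$ and $k\ge1$. In expected time $|X|m^{o(1)}$ we can find a readable $\sigma$, a set $Y$ with $|Y|\le|X|/2$, and a number $\varepsilon$ bounding $|a-A^T\sigma|$ outside $Y$. With probability at least $1-W^{-10}$, we have $\varepsilon\le W^2\gamma_k(a)$.*

**Proof.** *A small graph.* Take the hierarchy (B) of $G-X$ and keep the clusters containing an end of $X$. Let $n(S)$ count the ends of arcs of $X$ in $S$. If a non-root cluster has $|\partial S|\le n(S)$, replace its parent link by $|\partial S|$ parallel edges of value zero. Otherwise contract that link. Add the arcs of $X$ with their values. The resulting multigraph $H$ has $O(|X|\log m)$ edges.

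Given a potential on $H$, let $\theta$ be the least number that its absolute residual exceeds on at most $|X|/2$ edges. Give each node of $G$ the potential of the smallest kept cluster containing it, or zero if there is none. Let $Y$ consist of the arcs of $X$ exceeding $\theta$ and the boundaries of the clusters whose links exceed $\theta$. Then $|Y|\le|X|/2$. Every other arc has residual $O(\theta\log m)$, because it crosses $O(\log m)$ clusters. It remains to make $\theta$ small.

*A good potential exists.* Let $\gamma=\gamma_k(a)$ be attained with exceptional set $Z$. Make the corresponding potential constant on each component of $G-X-Z$. This changes it by at most $m\gamma$ at any node. The boundaries of these components in $G-X$ have total size at most $2k$. By (B), they can all be separated in the hierarchy by cutting links of total capacity at most $2\alpha k$. Give each resulting piece of the hierarchy the potential of its leaves, or zero if it has none.

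For each topmost cut link that was contracted in $H$, give its entire subtree the potential of the parent. This affects fewer arcs of $X$ than the capacity of that link. We obtain a potential $\pi^*$ on $H$ whose residual is $O(m\gamma)$ outside a set $Z'$ of at most $3\alpha k$ edges.

*Finding one.* Ignore loops, whose residual does not depend on the potential. By (C), delete at most $|X|/4$ edges so that all components have conductance at least $1/\alpha$. Consider a component with $v\ge2$ edge ends, called *ports*. A *walk* from a port makes $\tau=O(\alpha^2\log m)$ lazy random steps from its node and then selects a random port of the final node. It ends at each port with probability between $1/(2v)$ and $3/(2v)$.

Order the ports randomly. Generation $i\ge1$ consists of the positions in $(2^{i-1},2^i]$. Each port of generation $i$ repeats walks until one ends among the first $2^{i-1}$ ports, and takes that port as its parent. The expected number of walks is $O(v\log v)$. Give the first port potential zero, and propagate potentials to children by summing edge values, with signs, along the accepted walks. Each node takes the potential of a random one of its ports.

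Call a port *dirty* if a walk on its chain of ancestors meets $Z'$. Let $k'$ be the number of edges of $Z'$ in the component. Let $h(q,q')$ be the probability that a walk from $q$ meets $Z'$ and ends at $q'$. Stationarity gives $\sum_{q,q'}h(q,q')\le2\tau k'$.

Given the order, the accepted walk of a port $q$ of generation $i$ meets $Z'$ with probability at most $(2v/2^{i-1})\sum h(q,q')$, summed over the first $2^{i-1}$ ports. For any fixed position, the average of this bound over orders is at most $4\tau k'/(v-1)$.

Given the order, each later port selects $q$ as its parent with probability at most $3/2^i$, and chains have length $O(\log v)$. So $q$ has $O(v2^{-i}\log v)$ descendants in expectation, independently of its own walk. Summing over positions, the expected number of dirty ports is $O(\tau k'\log^2v)$.

Over all components, the expected number of edges that lie in $Z'$, or are undeleted and touch a node whose chosen port is dirty, is $O(\alpha^6k)\le|X|/8$. With probability at least $1/2$ there are at most $|X|/4$ of them. At the other nodes the potential agrees with $\pi^*$, up to a constant per component, within $O(m\gamma\tau\log m)$. Hence $\theta\le m^{1+o(1)}\gamma$. Repeat $O(\log m)$ times and keep the least $\theta$. □

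An *event* is a change of $(c_e,w_e)$, a deletion of an arc, or a query.

**Theorem 5** *There is $\beta=m^{o(1)}$ with the following property. For any $\lambda=m^{-o(1)}$ and $m\le T\le W^2$, an adaptively chosen sequence of at most $T$ events can be processed in expected time $Tm^{o(1)}$. Each query yields numbers $N',N_i$, an implicit decomposition*

$$c=A^T\sigma+q+\sum_i d^i,\qquad \|d^i\|\le N_i,\qquad W^3\|q\|_\infty+\sum_iN_i\le N',\tag{6}$$

*and a fresh sample of each $d^i$ with bound $N_i>0$. The expected number of **bad** queries, those with $N'>\beta R$, is at most $\lambda T$.*

**Proof.** A *record* is a decomposition (6) with one additional term $a$, supported on a listed set $X$ on which $q$ and all $d^i$ vanish. Its *bound* is $N'$. The vector $a$ can be computed by reading $\sigma$. When an arc changes, we add it to $X$ and erase it from $q$, from the $d^i$ and from their samples. Deleted arcs are dropped. The bound remains valid.

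To *refine* a record, apply Lemma 3 to $a$ and make the resulting residual a new term $d^i$, with $X=\emptyset$. Since $\rho\le R+N'$, the new bound is at most

$$N'+\alpha^3(R+N').\tag{7}$$

Put $D=\lceil\sqrt{\log m/\log\alpha}\,\rceil$, $K=\lceil m^{1/D}\rceil$ and $L_j=K^{D-j}$. Both $K$ and $\alpha^D$ are $m^{o(1)}$, and $m\le L_0\le2m$. For each rank $j=0,\dots,D$, divide the events into consecutive blocks of length $L_j$. Each rank has a *coarse* record, which has no terms $d^i$, and a *current* record.

At the start of a block of rank $0$, the coarse record is $a=c$, with bound zero. At the start of a block of rank $j\ge1$, copy the coarse record of rank $j-1$. Apply Lemma 4 with $k=L_j$ repeatedly, moving the residual outside $Y$ into $q$, until $|X|\le\Gamma L_j$. In both cases reset the current record to the coarse one.

At a query, go through $j=1,\dots,D$. With probability $\min\{1,\Lambda/L_j\}$, refine a copy of the current record of rank $j-1$, preparing $L_j$ samples. It replaces the current record of rank $j$ if its bound is smaller. Finally, answer with a refinement of the current record of rank $D$.

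A term created at rank $j$ is used only within that block, so its samples suffice. Listed sets of rank $j$ have size at most $(\Gamma+1)L_j$, and $O(D^2)$ terms $d^i$ are in use at once. The expected time per event is therefore $\Lambda m^{o(1)}$.

We next bound the coarse records. At any query in a block of rank $j$, at most $L_j$ arcs have changed since the block began. An optimal potential in (5) thus shows that $\gamma_{L_j}(c)$, at the start of the block, was at most $W^3R$, with $R$ measured at the query. So an application of Lemma 4 turns a bound $\varepsilon$ on $\|q\|_\infty$ into at most $\varepsilon+W^2(W^3R+\varepsilon)$. A coarse record results from $O(\log m)$ applications in all. Except with total probability $W^{-6}$, its bound $N^{\rm c}$ therefore satisfies

$$N^{\rm c}\le2^{C\log^2m}R\quad\text{at every query of its block.}\tag{8}$$

Put $\beta_j=(6\alpha^3)^j$ and $\beta=\beta_{D+1}$. Call a query *$j$-good* if, after processing rank $j$, the current record of that rank has bound at most $\beta_jR$. Every query is $0$-good, and by (7) a $D$-good query is not bad.

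Fix a block of rank $j\ge1$. Queries with $R\ge N^{\rm c}$ are $j$-good. By (8), the others fall into $O(\log^2m)$ classes, within each of which $R$ varies by a factor of at most two. Once rank $j$ refines at a $(j-1)$-good query of a class, (7) shows that this query and all later ones of the class in the block are $j$-good.

The random decision to refine is made after the class and $(j-1)$-goodness are determined. Hence, in expectation, at most $L_j/\Lambda$ queries per class and block are $(j-1)$-good but not $j$-good. Summing gives $O(TD\log^2m/\Lambda)+TW^{-6}$ bad queries in expectation. This is at most $\lambda T$ for a suitable $\Lambda=m^{o(1)}$. □

## 5 Concave utilities on networks

We first reduce the ranges by the proximity argument of Hochbaum and Shanthikumar (1990).

**Lemma 5** *Let the integer flow $z$ be optimal among the flows congruent to it modulo $2\Delta$. Among the flows congruent to $z$ modulo $\Delta$, some optimum $y$ has $\|y-z\|_\infty\le m\Delta$.*

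**Proof.** Take an optimum $y$ closest to $z$ in the $\ell_1$ norm. Decompose $(y-z)/\Delta$ into at most $m$ sign-compatible cycles with positive integer multiplicities. If a cycle $f$ has multiplicity at least two, then $z+2\Delta f$ and $y-2\Delta f$ are feasible. Convexity gives

$$F(z+2\Delta f)+F(y-2\Delta f)\le F(z)+F(y).$$

Thus $y-2\Delta f$ is a closer optimum, a contradiction. □

**Proof of Theorem 2.** Find a feasible flow in time $m^{1+o(1)}\log U$ (van den Brand et al., 2023). Start with a power of two $\Delta>U$ and halve it repeatedly. By Lemma 5 it suffices to solve $O(\log U)$ instances with ranges at most $W=2m$.

For one such instance, put

$$\kappa=\frac1{8\beta},\qquad \eta=\frac{\kappa}{4C\alpha},\qquad \zeta=\frac{\eta\kappa}{4\alpha}=C\eta^2,$$

where $C$ is the constant of Lemma 1. Maintain the structure of Theorem 5, counting each update as a change. Maintain also a separate structure (A) with $r=Ax-b$. Repeat the following.

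*Cut step.* If the proposal $(S,N)$ has $r(S)/N\ge\kappa/(2\alpha)$, make a step with data $(A^T\mathbf 1_S,0,N)$, using one sample. Since $\langle A^T\mathbf 1_S,z^*-x\rangle=-r(S)$, this lowers $\Psi$ by at least $\zeta$ in expectation.

*Slope step.* Otherwise $r(S)\le\kappa\,w(\partial S)$ for every node set $S$ of $G$. Indeed, the extra edges at most double a nonzero cut, and $r(S)=0$ when no free arc crosses $S$, because $z^*$ is feasible. By the max-flow min-cut theorem there is a flow $x'\in B$ with $|x'-x|\le\kappa w$ on the free arcs. We do not compute it.

Query for (6), and put $d=\sum_id^i$ and $N=N'+\|\omega\|$. If $N>0$, make a step with data $(d,\omega,N)$. To do so, tilt along the sample of $d^i$ with probability $N_i/N$, squeeze arc $e$ with probability $w_e\omega_e/N$, and otherwise do nothing.

*Termination.* If $N=0$, then $c=A^T\sigma$ and $F$ is affine with gradient $c$ on $\hat B$. So $x'$ is optimal, and so is every flow in $\hat B$. Return an integer one, found by a maximum flow computation.

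To analyze a slope step, let $f$ attain the maximum in (5). Then $y=x'-f/2$ is a flow in $B$. We have $|\langle d,x'-x\rangle|\le\kappa N'$ and $|\langle q,z^*-x'\rangle|\le N'/W\le\kappa N'$. Since $A(z^*-x')=0$, Lemma 2 gives

$$\begin{aligned}\langle d,z^*-x\rangle+\Phi(\omega)&\le\langle c,z^*-x'\rangle+\Phi(\omega)+2\kappa N'\\&\le-R/2-4\|\omega\|+2\kappa N'.\end{aligned}$$

If the query is not bad, this is at most $-2\kappa N$, and $\Psi$ falls by at least $\zeta$ in expectation. If it is bad, $\Psi$ rises by at most $2\eta\kappa+\zeta\le9\alpha\zeta$ in expectation.

Stop the analysis at termination, at an error, or at the end of the step in which $T$ events have occurred. Let $n_b$ be the expected number of steps with bad queries, and $n_g$ that of all other steps. Then

$$0\le\mathrm E\Psi_{\rm end}\le\Psi_0-\zeta n_g+9\alpha\zeta n_b,\qquad n_b\le\lambda T.\tag{9}$$

The expected number of events is at most

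$$C_1(m+n_g+n_b)\tag{10}$$

for an absolute constant $C_1\ge1$. Choose $T=20C_1(m+\Psi_0/\zeta)=m^{1+o(1)}$ and $\lambda=1/(200C_1\alpha)$. By (9), the quantity (10) is at most $T/10$, so the limit is reached with probability at most $1/10$. Also $\mathrm E\Psi_{\rm end}\le W^2$, so by (4) an error has probability $O(1/W)$.

The expected time is $m^{1+o(1)}$. Abort a run at $T$ events or at ten times this time bound. It then succeeds with probability at least $2/3$. For each instance, make $O(\log m)$ runs and keep the best feasible flow. Since $\log U\le m$, all instances are solved with high probability. □

## 6 Max-Min Fairness

Let $n_v(z)$ be the number of services with outcome $v$. A flow is MMF exactly when it lexicographically minimizes these numbers in increasing order of $v$. This is an equivalent form of the ordered targets model (Ogryczak, 2005, Corollary 3).

Equivalently, the flow minimizes $\sum_e(m+1)^{-\operatorname{rank}f_e(z_e)}$, where ranks are taken among all outcome values. By strict monotonicity, consecutive values of each term differ by a factor of at least two, so the terms are convex. Hence Lemma 5 applies. We do not evaluate this function, whose values are very long. Instead we pass through the targets in a single run and keep the densities from one target to the next. As in Frank and Murota (2020), a service is settled by confining it to two consecutive values.

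**Proof of Theorem 3.** By Lemma 5, assume ranges at most $2m$. By reversing arcs and negating their variables, assume every $f_e$ is increasing. Fix an MMF flow $z^*$.

The *domain* is the set of flows that respect the intervals $J_e$ and the fixed values. A service is *closed* if it is fixed or has been declared two-valued below; otherwise it is *open*. We maintain a target $\tau$ and the following invariants.

1. The flow $z^*$ lies in the domain, and its open services have outcomes at least $\tau$.
2. For each $v<\tau$, the number of closed services with outcome $v$ is the same for all integer flows in the domain.

For an open service put $h_e=\lfloor x_e-w_e\rfloor$, and keep the values $f_e(h_e)$ in a heap. Whenever $f_e(h_e)<\tau$, invariant 1 gives $z_e^*\ge h_e+1$. We then *truncate*: restrict $J_e$ and $p_e$ to $t\ge h_e+1$, fixing the variable if only one point remains.

For $t$ drawn from $p_e$ we have $\mathrm E(\mu_e-\delta_e/4-t)_+\ge\delta_e/4$, while the second moment of this quantity is $O(\delta_e^2)$ by (3). By the Cauchy–Schwarz inequality, a constant amount of mass lies below $\mu_e-\delta_e/4\le x_e-w_e$. So a truncation either fixes the variable or lowers $\Psi$ by a constant. We make all due truncations before each step.

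The run alternates between two kinds of rounds, starting with a passing round at $\tau=-\infty$.

*Passing round.* Make cut steps until none applies. Then $B$ contains a flow. By integrality, the domain contains an integer flow $z$ with $z_e\ge h_e$ for all open $e$.

Let $v$ be the least of the open values $f_e(h_e)$ and the not yet processed upper outcomes of two-valued services. If there is no such value, all integer flows in the domain have the same sorted outcomes, and we return one.

Otherwise invariant 2 extends to all values below $v$. No open service of $z$ has an outcome below $v$, so optimality forces the same for $z^*$. We may therefore set $\tau=v$.

*Counting round.* For an open service with $f_e(\theta_e)=v$ at some integer $\theta_e$, put $F_e(t)=(\theta_e+1-t)_+$. For a two-valued service on $[k,k+1]$ with $f_e(k+1)=v$, put $F_e(t)=t-k$. All other terms are zero. On integer flows in the domain whose open outcomes are at least $v$, the functions $F$ and $n_v$ differ by a constant. An open service has nonzero slopes on $B_e$ only if $f_e(h_e)=v$, so the heap identifies all those that matter.

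Let $y$ be any flow in $B$. By box-integrality, the domain contains an integer flow $z$ with $z_e\ge h_e$ for open $e$ and $F(z)\le F(y)$. By the invariants, $z$ and $z^*$ have equal counts below $v$. Hence $F(z^*)\le F(z)\le F(y)$. This is the only property of $z^*$, besides feasibility, used in the analysis of the steps. We run the cut and slope steps of Section 5 until $N=0$.

At that moment $\langle c,\cdot\rangle$ is constant on the domain, and $F$ is affine on $B$. The inequality $F(z^*)\le F(x')$ then forces each $F_e(z_e^*)$ to lie on the supporting line of $F_e$ over $B_e$. An open service with $c_e=0$ therefore has outcome greater than $v$ in $z^*$. An open service with $c_e=-1$ has $z_e^*\in\{\theta_e,\theta_e+1\}$. Declare it two-valued and restrict its density to $[\theta_e,\theta_e+1]$. This does not increase $\Psi$.

The number of closed services with outcome $v$ now equals $\langle c,z\rangle$ plus a constant, so it is constant on the integer flows of the domain. Both invariants thus hold with $\tau$ just above $v$. Reset the slopes to zero and begin a passing round.

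It remains to verify (10), counting the truncations that lower $\Psi$ in $n_g$. An open service whose slopes change at the start of a counting round is either closed or has its density changed during that round. A two-valued service causes $O(1)$ further slope changes apart from its updates. Every counting round involves such an open service or a new upper outcome. So the numbers of rounds and of extra events are bounded by a constant times $m$ plus the number of updates and truncations. Hence (9) and (10) hold, and the analysis of Section 5 applies.

Outcomes are only compared. All slopes are half-integers in $[-1,1]$. If the factor $2M/N$ in the sampling procedure is rounded up to a power of two, all auxiliary numbers have polylogarithmic length. The time bound therefore holds on a word RAM. □

## 7 Conclusions

For separable concave utilities over a box-integer polytope, a grid of targets fixed in advance can be replaced by a logarithmic number of moving targets per variable, on average, with no loss of exactness. On single-commodity networks, every such fair aggregation, and Max-Min Fairness itself, can be optimized within a factor $m^{o(1)}\log U$ of the time needed to read the network.

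The algorithms are randomized, and the factors hidden in $m^{o(1)}$ are large. The results do not cover multicommodity flows or nonseparable aggregations such as general ordered weighted averages.
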